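\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\CSP}{\mathrm{CSP}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\End}{End}

\title{A fully polynomial dichotomy for constraint satisfaction\\ on instances of low treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which tractable constraint satisfaction problems can be solved in time $\poly(k)\cdot n$ on instances with $n$ variables and treewidth $k$. For fixed finite languages over finite domains, we show that all of them can, once a tree decomposition is given. Let $\Gamma$ be any such language on the tractable side of the Bulatov--Zhuk dichotomy, and let $m$ be the number of constraints. We obtain:
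\begin{enumerate}[--]
\item a deterministic algorithm for $\CSP(\Gamma)$ with running time $\poly(k)\cdot n+\Oh(m)$, given a tree decomposition of the primal graph of width $k$;
\item running time $\poly(k)\cdot n\log n+\Oh(m)$ when no decomposition is given;
\item a gluing theorem: non-empty relations on the bags of a tree decomposition, all preserved by one idempotent cyclic operation, have a common solution whenever adjacent ones satisfy the same bounded-degree equations modulo small primes on their shared variables.
\end{enumerate}
The degree of the polynomial in $k$ depends on $\Gamma$. The proofs use the dichotomy theorem and Zhuk's theory of strong subuniverses as black boxes.

Listing the values that each variable takes in solutions is harder. Under the Strong Exponential Time Hypothesis it cannot be done in time $\poly(k)\cdot n^{2-\varepsilon}$, even for Horn formulas.
\end{abstract}

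\section{Introduction}\label{sec:intro}

Dynamic programming on a tree decomposition of width $k$ solves a great many problems in time $f(k)\cdot n$, and Courcelle's theorem~\cite{Courcelle} accounts for most of them at once. The function $f$ is typically at least exponential. For an NP-hard problem this is to be expected. For a problem in P it means that the decomposition stops being useful once $k$ is much larger than $\log n$.

Fomin, Lokshtanov, Pilipczuk, Saurabh and Wrochna~\cite{FLPSW} therefore proposed to look for \emph{fully polynomial FPT} algorithms, whose running time is polynomial in $k$ and linear, or nearly linear, in $n$. They found such algorithms for linear equations, matchings and vertex flows. Weighted matching~\cite{IOO} and high-accuracy linear programming~\cite{DLY} followed. On the other hand, the diameter of a graph cannot be computed in this way unless the Strong Exponential Time Hypothesis (SETH) fails~\cite{AVW}. So membership in P is not enough in general, and one would like a broad class of problems for which it is enough.

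In this paper we show that constraint satisfaction problems form such a class. For a finite set $\Gamma$ of relations on a finite domain, an instance of $\CSP(\Gamma)$ is a conjunction of constraints, each applying a relation from $\Gamma$ to a tuple of variables. By the theorem of Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}, $\CSP(\Gamma)$ is in P if $\Gamma$ has a cyclic polymorphism, and it is NP-complete otherwise. The tractable side contains {\sc Horn-3-SAT}, {\sc 2-SAT}, linear equations of bounded arity over finite rings, and coset constraints over finite groups. It also contains many languages in which these behaviors are intertwined.

\paragraph*{Our contribution.} The \emph{primal graph} of an instance has the variables as vertices, and two variables are adjacent if they occur in a common constraint. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite constraint language over a finite domain that has a cyclic polymorphism. There are a constant $c_\Gamma$ and a deterministic algorithm that, given an instance of $\CSP(\Gamma)$ with $n$ variables and $m$ constraints, and a tree decomposition of its primal graph of width $k\geq 1$ with $\Oh(n)$ nodes, finds a solution or reports that there is none in time $\Oh(k^{c_\Gamma}\cdot n+m)$.
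\end{theorem}

Thus, with a decomposition on the input, each $\CSP(\Gamma)$ either is NP-complete or belongs to the class PL-FPT of Giannopoulou et al.~\cite{GMN}. The treewidth approximation of~\cite[Theorem~1.1]{FLPSW}, run with doubling guesses of $k$, produces a decomposition of width $\Oh(k^2)$ in time $\Oh(k^7\cdot n\log n)$. This gives the next statement.

\begin{corollary}
For $\Gamma$ as in Theorem~\ref{thm:main}, instances whose primal graph has treewidth $k$ can be solved deterministically in time $\poly(k)\cdot n\log n+\Oh(m)$, with no decomposition given.
\end{corollary}

A natural attempt at Theorem~\ref{thm:main} is to compress the tables of the usual dynamic program. This works for linear equations, where each table is an affine space. It fails for Horn formulas, which define doubly exponentially many relations on $k$ variables. Another attempt is to speed up the algorithms of Bulatov and Zhuk step by step. Both of them repeatedly determine, for certain subinstances, which values of each variable occur in solutions. In general this task is too expensive.

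\begin{proposition}\label{prop:lower}
Assume SETH and let $\varepsilon>0$. No algorithm with running time $\poly(k)\cdot n^{2-\varepsilon}$ can, given a Horn formula with clauses of size at most $3$ and a tree decomposition of width $k$, list the variables that are true in some solution.
\end{proposition}

Our algorithm deliberately forgets most of each table. It keeps only a \emph{sketch}: the equations of bounded degree, modulo small primes, that the table satisfies. Here a function of several variables with values in $\F_p$ has \emph{degree at most $d$} if it is a sum of functions that each depend on at most $d$ variables. A sketch can admit many tuples that are not in the table. Nevertheless, sketches determine satisfiability.

\begin{theorem}\label{thm:glue}
Let $c$ be an idempotent cyclic operation on a finite set $A$ with $|A|\geq 2$. There is a constant $d$ with the following property. Let $(\Tt,\{X_t\})$ be a tree decomposition of any width, and let $R_t\subseteq A^{X_t}$ be non-empty relations preserved by $c$. Suppose that for every edge $tt'$ of $\Tt$ and every prime $p\leq|A|$, the same $\F_p$-valued functions of degree at most $d$ vanish on the projections of $R_t$ and of $R_{t'}$ to $X_t\cap X_{t'}$. Then some assignment to all the variables restricts to a tuple of $R_t$ on every bag $X_t$.
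\end{theorem}

A sketch is stored as a few vector spaces of dimension $\poly(k)$, so it can shrink only $\poly(k)$ times. Passing sketches between adjacent bags until nothing changes therefore takes $\poly(k)\cdot n$ local updates. To perform an update, we translate a sketch, and also its negation, into instances of size $\poly(k)$ over a larger but still tractable language.

\paragraph*{Related work on CSPs of low treewidth.} The algorithm with running time $2^{\Oh(k)}\cdot n$ is classical~\cite{Freuder}. Later work has combined treewidth with backdoors into tractable languages~\cite{GRS}, found the optimal base of the exponent for classes of hard valued languages~\cite{Greilhuber}, and brought Courcelle's theorem down to time $\Oh(n+m)+f(k)$~\cite{KLS}. These bounds are not polynomial in $k$. For some special languages the tools needed for Theorem~\ref{thm:main} have long been available. With a majority polymorphism one can use path consistency on a chordal completion (cf.~\cite{BS}). With few subpowers one can use the compact representations of~\cite{BD,IMMVW} as tables. We know of no earlier bound of the form $\poly(k)\cdot n^{2-\varepsilon}$ that covers all tractable languages. Recent general algorithms for the CSP~\cite{Universal,Domain} pursue other goals, namely universality and a better dependence on the domain size.

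\paragraph*{Related work on invariant relations.} We rely on Zhuk's theory of strong and linear subuniverses~\cite{Zhuk24}, and Claim~\ref{cl:rect} follows his proof that crucial constraints have the parallelogram property. Relations that are maximal subject to omitting a tuple were studied by Kearnes and Szendrei~\cite{KS}. The localization in Section~\ref{sec:local} is a method of tame congruence theory~\cite{HM}, and the comparison of twin polynomials goes back to Kiss~\cite{Kiss}. The closest precedent for sketches is a recent dichotomy for ideal membership~\cite{IMP}. It uses indicator coordinates and multilinear extensions of cyclic polymorphisms over the rationals, and shows that the resulting spaces are determined by small projections of the relation. Modulo a prime this is false, as a long parity equation shows, and we need exactly such long equations. Section~\ref{sec:compile} is in the spirit of the short definitions of Bul\'in and Kompatscher~\cite{BK}, except that we allow auxiliary domains.

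\paragraph*{Outline.} Section~\ref{sec:prelims} fixes notation and states the main results that we import. Theorem~\ref{thm:glue} is proved in Section~\ref{sec:glue}, and Section~\ref{sec:compile} translates sketches into tractable instances. Section~\ref{sec:algo} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelims}

\paragraph*{Notation.} We write $[N]=\{1,\dots,N\}$. The restriction of a tuple $x$ to a set $S$ of coordinates is $x_S$, and $\pr_S R=\{x_S: x\in R\}$. A \emph{tree decomposition} $(\Tt,\{X_t\})$ of a graph assigns a \emph{bag} $X_t$ of vertices to each node $t$ of a tree $\Tt$, so that every edge lies in a bag and the bags containing any given vertex form a non-empty subtree. Its width is $\max_t|X_t|-1$. For an edge $e=tt'$ of $\Tt$ we put $X_e=X_t\cap X_{t'}$. We use the word RAM. Constants, including the exponents in $\poly(\cdot)$, may depend on $\Gamma$.

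\paragraph*{Algebras.} An operation $c$ of arity $q\geq 2$ is \emph{cyclic} if $c(x_1,\dots,x_q)=c(x_2,\dots,x_q,x_1)$, and \emph{idempotent} if $c(x,\dots,x)=x$. Operations act on tuples coordinatewise. A \emph{polymorphism} of $\Gamma$ is an operation that preserves all relations of $\Gamma$. A \emph{subuniverse} of an algebra is a subset closed under its operations. A subuniverse of a product is \emph{subdirect} if it projects onto every factor. A \emph{term operation} is a composition of the basic operations, and a \emph{polynomial operation} may also use constants.

\begin{theorem}[\cite{Bulatov,Zhuk}, with~\cite{BJK,BartoKozik}]\label{thm:dichotomy}
If a finite language $\Gamma$ over a finite domain has a cyclic polymorphism, then $\CSP(\Gamma)$ is in P. Otherwise it is NP-complete.
\end{theorem}

Let $\Gamma$ have a cyclic polymorphism, and let $A$ be the domain of a core of $\Gamma$. An instance has a solution if and only if it has one with values in $A$, and the restriction of $\Gamma$ to $A$ has an idempotent cyclic polymorphism. By~\cite{BartoKozik}, an idempotent cyclic operation on $A$ generates one of every prime arity larger than $|A|$. The case $|A|=1$ is trivial. So for both Theorem~\ref{thm:main} and Theorem~\ref{thm:glue} we may fix an algebra $\A=(A;c)$ with $|A|\geq2$, where $c$ is idempotent and cyclic of prime arity $q>|A|$.

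\paragraph*{Cyclic systems.} A \emph{cyclic system of order $s$} is a CSP instance of the following kind. Each variable has its own domain of size at most $s$, equipped with a $q$-ary cyclic operation that need not be idempotent. Each constraint involves at most $s$ variables and is a subuniverse of the product of their domains.

\begin{lemma}\label{lem:system}
For fixed $s$, satisfiability of cyclic systems of order $s$ is decidable in polynomial time.
\end{lemma}
\begin{proof}
Up to isomorphism there are finitely many possible domains. Let $D$ be their product. Give every variable the domain $D$, and replace each constraint by its preimage under the appropriate projections. This is an equivalent instance over the finite language of all subuniverses of $D,D^2,\dots,D^s$, to which Theorem~\ref{thm:dichotomy} applies.
\end{proof}

Since $c$ is idempotent, a cyclic system may fix the value of any variable whose domain is $\A$.

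\paragraph*{Sketches.} A \emph{linear algebra} is a finite-dimensional vector space over $\F_p$ with a cyclic $q$-linear operation, again denoted by $c$. Its \emph{subalgebras} are the subspaces closed under $c$.

Fix $d\geq1$, a prime $p$ and a set $X$ of variables. For $S\subseteq X$ with $0\leq|S|\leq d$, let $M_S$ be the vector space over $\F_p$ with basis $\{[u]:u\in A^S\}$. Make it a linear algebra by extending $c([u^1],\dots,[u^q])=[c(u^1,\dots,u^q)]$ multilinearly. Put
\[
M(X,p)=\prod_{S}M_S,\qquad \varphi_p(x)=([x_S])_S\quad\text{for }x\in A^X,\qquad \sk_p(R)=\mathrm{span}\,\varphi_p(R)\quad\text{for }R\subseteq A^X.
\]
The space $M(X,p)$ has dimension $\poly(|X|)$, and $\varphi_p$ commutes with $c$. Hence $\sk_p(R)$ is a subalgebra whenever $R$ is a subuniverse, and $\varphi_p^{-1}(V)$ is a subuniverse whenever $V$ is a subalgebra. The functions of degree at most $d$ are exactly the linear forms in $\varphi_p(x)$. Therefore $\varphi_p(a)\in\sk_p(R)$ if and only if every such function that vanishes on $R$ vanishes at $a$.

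\paragraph*{Stable subuniverses.} For every non-empty subuniverse $D$ of a power of $\A$, Zhuk~\cite[Section~2.2]{Zhuk24} singles out certain pairs $C\subsetneq B$ of non-empty subuniverses of $D$. We call them \emph{steps} of $D$ and write $C<B$. Each step has one of the types BA, C, S, L and PC. In a step of type BA there is a binary term operation $t$ with $t(B,C)\cup t(C,B)\subseteq C$. We do not need the definitions of the other types.

A set is \emph{stable in $D$} if it is reached from $D$ by a possibly empty descending chain of steps. This is the relation $B\lll D$ of~\cite{Zhuk24}, and we borrow the name from~\cite{Brady}. An element $a$ is stable if $\{a\}$ is. A tuple in a product is stable if each entry is stable in its factor. We write $C\leq_{ML}B$ if $C=B$, or if $C$ is a non-empty intersection of sets $C'$ for which $C'<B$ is a step of type L. The \emph{rectangular closure} of a binary relation $R$ is $\bigcup_{j\geq0}R\circ(R^{-1}\circ R)^j$.

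\begin{theorem}[Zhuk~{\cite[Section~2.3]{Zhuk24}}]\label{thm:zhuk}
The following statements hold.
\begin{enumerate}[(a)]
\item If $B$ is stable and $|B|>1$, then there is a step $C<B$.
\item Non-empty intersections of stable sets are stable. So are images and preimages of stable sets under surjective homomorphisms.
\end{enumerate}
Moreover, let $R\subseteq D_1\times\dots\times D_N$ be a subdirect subuniverse, and let $B_i$ be stable in $D_i$.
\begin{enumerate}[(a)]\setcounter{enumi}{2}
\item Let $N\geq 3$ and let $C_i<B_i$ be steps. Suppose $R$ misses $\prod_iC_i$ but meets each box obtained from it by replacing one $C_i$ with $B_i$. Then all these steps have type BA, or all have type L.
\item If $C_i\leq_{ML}B_i$ for all $i$ and $R$ meets $\prod_iC_i$, then $R\cap\prod_iC_i\leq_{ML}R\cap\prod_iB_i$ in $R$.
\item Let $N=2$ and $C_i\leq_{ML}B_i$. If $R$ meets $B_1\times C_2$ and $C_1\times B_2$, and its rectangular closure meets $C_1\times C_2$, then $R$ meets $C_1\times C_2$.
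\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:extend}
Let $R\subseteq\prod_{i\in X}D_i$ be a subdirect subuniverse, let $Y\subseteq X$ and $j\in X\setminus Y$. Every stable tuple of $\pr_YR$ extends to a stable tuple of $\pr_{Y\cup\{j\}}R$.
\end{corollary}
\begin{proof}
Let $a$ be the tuple. By Theorem~\ref{thm:zhuk}(b), the set $\{r\in R:r_Y=a\}$ is stable in $R$, and its projection to $D_j$ is stable. By (a), that projection contains a stable element.
\end{proof}

\section{Gluing relations with equal sketches}\label{sec:glue}

In this section we prove Theorem~\ref{thm:glue}. The main point is that a sketch makes no mistakes on stable tuples.

\begin{lemma}\label{lem:separate}
There is a constant $d$, depending only on $|A|$, with the following property. Let $D_i$ be non-empty subuniverses of $\A$, let $R\subseteq\prod_iD_i$ be a subdirect subuniverse, and let $a\in\prod_iD_i$ be a stable tuple outside $R$. Then, for some prime $p\leq|A|$, some $\F_p$-valued function of degree at most $d$ vanishes on $R$ but not at $a$.
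\end{lemma}

Section~\ref{sec:tri} treats relations that are built from affine layers. Section~\ref{sec:local} finds such a relation inside certain maximal relations, and Section~\ref{sec:stable} reduces the general case to those.

\subsection{Triangular relations}\label{sec:tri}

An operation $\mu$ is \emph{Mal'cev} if $\mu(x,y,y)=\mu(y,y,x)=x$. A Mal'cev operation on $\F_p^h$ is \emph{triangular} if, for each $j$, its $j$th coordinate is $x^{(j)}-y^{(j)}+z^{(j)}$ plus a function of the first $j-1$ coordinates of $x,y,z$. In this subsection, polynomials and their degrees are the ordinary ones over $\F_p$.

\begin{lemma}\label{lem:tri}
Let $\mu$ act on each factor of $(\F_p^h)^N$ as some triangular Mal'cev operation, and let $T\subseteq(\F_p^h)^N$ be non-empty and closed under $\mu$. Then $T$ is the common zero set of polynomials whose degrees are bounded in terms of $p$ and $h$ alone.
\end{lemma}
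\begin{proof}
For a function $f$ on $T$ put $\partial f(x,y,z)=f(\mu(x,y,z))-f(x)+f(y)-f(z)$. By induction on $h$ we prove the lemma together with the following statement.
\begin{quote}
$(\ast)$ If $f\colon T\to\F_p$ and $\partial f$ agrees on $T^3$ with a polynomial of degree at most $\delta$, then $f$ agrees on $T$ with a polynomial whose degree is bounded in terms of $p,h,\delta$.
\end{quote}
Both are trivial for $h=0$. Note that every coordinate of $\mu$ depends on at most $3h$ variables, so it is a polynomial of degree at most $3h(p-1)$.

For $h\geq1$ write $x=(\bar x,x^{(h)})$, where $x^{(h)}\in\F_p^N$ collects the last coordinates of all factors. For $\nu\in\F_p^N$ let $x+\nu=(\bar x,x^{(h)}+\nu)$. The induction hypothesis applies to $\bar T=\{\bar x:x\in T\}$. Let $Z$ be the set of all $\nu$ such that $y+\nu\in T$ for some $y\in T$. Triangularity gives $\mu(x,y,y+\nu)=x+\nu$. Hence $T+Z=T$, the set $Z$ is a subspace, and the fibers of $T\to\bar T$ are cosets of $Z$.

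Let $\pi$ be a linear projection of $\F_p^N$ onto $Z$. For $x\in T$, the point $x-\pi x^{(h)}$ lies in $T$ and depends only on $\bar x$. Denote it by $\sigma(\bar x)=(\bar x,\psi(\bar x))$. The last layer of $\mu(x,y,z)$ has the form $x^{(h)}-y^{(h)}+z^{(h)}+\eta(\bar x,\bar y,\bar z)$, so $\partial\psi=(1-\pi)\eta$. By $(\ast)$ for $\bar T$, the coordinates of $\psi$ have bounded degree. The lemma for $T$ follows, because
\[
T=\{x:\ \bar x\in\bar T\text{ and }(1-\pi)x^{(h)}=\psi(\bar x)\}.
\]

To prove $(\ast)$ for $T$, fix $o\in T$ and put $f_0(\nu)=f(o+\nu)-f(o)$ for $\nu\in Z$. Then
\begin{equation}\label{eq:shift}
f(x+\nu)-f(x)=f_0(\nu)+\partial f(x,o,o+\nu)\qquad\text{for }x\in T,\ \nu\in Z.
\end{equation}
Taking $x=o+\nu'$, we see that for each fixed $\nu$ the difference $f_0(\nu'+\nu)-f_0(\nu')$ has degree at most $\delta$ in $\nu'$. So all $(\delta+2)$-fold differences of $f_0$ vanish, and $f_0$ is a polynomial of degree at most $\delta+1$ on the vector space $Z$. Now apply~\eqref{eq:shift} to the point $x-\pi x^{(h)}$ and the vector $\pi x^{(h)}$, both of which are linear in $x$. It shows that $w(x)=f(x)-f(\sigma(\bar x))$ has degree at most $\delta+1$ on $T$. The function $\bar f=f\circ\sigma$ on $\bar T$ satisfies
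\[
\partial\bar f(\bar x,\bar y,\bar z)=(\partial f-\partial w)(\sigma(\bar x),\sigma(\bar y),\sigma(\bar z)),
\]
and the right side has bounded degree. By induction $\bar f$ has bounded degree, and hence so does $f(x)=\bar f(\bar x)+w(x)$.
\end{proof}

Triangular operations will come from the structure theory of E-minimal algebras. We use it in the following form.

\begin{theorem}[Hobby and McKenzie~{\cite[Theorems~4.32 and~13.9]{HM}}]\label{thm:hm}
Suppose a finite algebra with at least three elements has a Mal'cev polynomial operation $\mu$, and each of its unary polynomial operations $f$ with $f\circ f=f$ is constant or the identity. Then its universe can be identified with $\F_p^h$, for some prime $p$, so that $\mu$ is triangular.
\end{theorem}

\subsection{Localization}\label{sec:local}

\begin{lemma}\label{lem:local}
Let $D_1,\dots,D_N$, with $N\geq3$, be algebras of size at most $|A|$, each with an idempotent cyclic $q$-ary operation $c$. Let $R\subseteq\prod_iD_i$ be a subdirect subuniverse and let $a\in\prod_iD_i$. Suppose that
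\begin{enumerate}[(i)]
\item $R$ is maximal among the subuniverses that do not contain $a$;
\item for each $i$, some $b^i\in R$ differs from $a$ only in coordinate $i$;
\item no two tuples of $R$ differ in exactly one coordinate.
\end{enumerate}
Then, for some prime $p\leq|A|$, some $\F_p$-valued function whose degree is bounded in terms of $|A|$ vanishes on $R$ but not at $a$.
\end{lemma}
\begin{proof}
An \emph{$R$-polynomial} is a polynomial operation of $\prod_iD_i$ whose constants come from $R$. Such an operation $P$ preserves $R$ and acts coordinatewise. We write $P_i$ for its action on $D_i$.

Among the unary $R$-polynomials that fix $a$, choose one, $e$, with the smallest image. After replacing it by a power we have $e\circ e=e$. Its image is $U=\prod_iU_i$, where $U_i=e_i(D_i)$. Let $\mathcal P$ consist of the $R$-polynomials that preserve $U$. The tuple $e(b^i)$ lies in $R$ and agrees with $a$ outside coordinate $i$, so we may assume $b^i\in U$. Let $b_i$ be its $i$th entry; then $b_i\neq a_i$.

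\begin{claim}\label{cl:perm}
For every $i$, a unary $P\in\mathcal P$ permutes $U$ if and only if $P_i(a_i)\neq P_i(b_i)$.
\end{claim}
\begin{proof}
If $P$ permutes $U$, then $P_i$ permutes $U_i$. Conversely, suppose $P_i(a_i)\neq P_i(b_i)$. Then $P(a)$ differs from $P(b^i)\in R$ in exactly one coordinate, so $P(a)\notin R$ by (iii). By (i), the subuniverse generated by $R$ and $P(a)$ contains $a$. Thus $Q(P(a))=a$ for some unary $R$-polynomial $Q$. The $R$-polynomial $Q\circ P\circ e$ fixes $a$, so the choice of $e$ gives $|P(U)|\geq|U|$.
\end{proof}

For $r,r'\in R\cap U$ write $r\sim r'$ if, for every binary $P\in\mathcal P$, the map $P(\cdot,r)$ permutes $U$ exactly when $P(\cdot,r')$ does. This is an equivalence relation. It is preserved by each unary $G\in\mathcal P$, as one sees from $P(x,G(y))$. Changing one argument at a time, we see that it is preserved by all of $\mathcal P$. By Claim~\ref{cl:perm}, any single coordinate of $r$ determines whether $P(\cdot,r)$ is a permutation. Hence
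\begin{equation}\label{eq:sim}
r\sim r'\quad\text{whenever $r,r'\in R\cap U$ agree in some coordinate.}
\end{equation}
Since $N\geq3$, all the tuples $b^i$ lie in one class $T$ of $\sim$. The set $T_i=\pr_iT$ then contains both $a_i$ and $b_i$. The operation $g=e\circ c$ belongs to $\mathcal P$, is cyclic, and is idempotent on $U$. So $T$ and all the sets $T_i$ are closed under $g$.

\begin{claim}\label{cl:quasi}
Fixing all arguments of $g$ but one to elements of $T$ gives a permutation of $U$.
\end{claim}
\begin{proof}
By cyclicity, every such map has the form $g(\cdot,r^2,\dots,r^q)$. Change the parameters one at a time. By the definition of $\sim$, either all these maps are permutations or none is. In the latter case, Claim~\ref{cl:perm} and $a_1,b_1\in T_1$ give
\[
a_1=g_1(a_1,a_1,\dots,a_1)=g_1(b_1,a_1,\dots,a_1)=\dots=g_1(b_1,b_1,\dots,b_1)=b_1,
\]
which is false.
\end{proof}

Fix $o\in T$. By Claim~\ref{cl:quasi}, the product $x\cdot y=g(x,y,o,\dots,o)$ makes $\prod_iT_i$ a finite quasigroup. Its two divisions are obtained by iterating multiplications. Therefore
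\[
\mu(x,y,z)=(x/(y\backslash y))\cdot(y\backslash z)
\]
is a Mal'cev operation on $\prod_iT_i$ that is composed from $g$ and $o$. In particular it preserves $T$.

\begin{claim}\label{cl:tri}
There is a prime $p\leq|A|$ such that every $T_i$ can be identified with some $\F_p^{h_i}$ on which $\mu_i$ is triangular.
\end{claim}
\begin{proof}
A unary polynomial operation of $(T_i;g_i)$ lifts to a member of $\mathcal P$, because its constants lift to $T$. By Claim~\ref{cl:perm}, it is injective as soon as it separates $a_i$ from $b_i$.

Let $f$ be such an operation with $f\circ f=f$, other than the identity. It is not injective, so $f(a_i)=f(b_i)$. The polynomial operation $x\mapsto\mu_i(x,f(x),f(a_i))$ then fixes $a_i$ and $b_i$, so it is injective. It is also constant on the image of $f$. Hence $f$ is constant. If $|T_i|\geq3$, Theorem~\ref{thm:hm} gives the required identification for some prime $p_i$. If $|T_i|=2$, then by Claim~\ref{cl:quasi} the operation $g_i$ is affine over $\F_2$. So $\mu_i(x,y,z)=x-y+z$, and we take $p_i=2$.

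It remains to compare the primes. Define $P^0(x)=o$ and $P^{\ell+1}(x)=\mu(P^\ell(x),o,x)$. On $T_i$, the $j$th coordinate of $P^\ell(x)$ is $\ell x^{(j)}$ plus a function of the earlier coordinates. So $P^\ell$ is injective on $T_i$ if and only if $p_i$ does not divide $\ell$. By Claim~\ref{cl:perm}, it is injective on all the $T_i$ or on none. Taking $\ell=p_1$ shows that all the $p_i$ are equal.
\end{proof}

Pad each $\F_p^{h_i}$ to dimension $h=\max_ih_i\leq\log_2|A|$, using coordinates on which $T$ is zero and $\mu$ is $x-y+z$. The tuple $a$ lies in $\prod_iT_i$ but not in $T$. Lemma~\ref{lem:tri} gives a polynomial of bounded degree that vanishes on $T$ but not at $a$. Extend each map $T_i\to\F_p^h$ arbitrarily to $U_i$. The polynomial then becomes a function $\Phi$ of bounded degree on $U$. Consider
\[
x\ \longmapsto\ \mathbf 1[e_1(x_1)\in T_1]\cdot\Phi(e(x)).
\]
This function has bounded degree because $e$ acts coordinatewise, and it is non-zero at $a$. If $r\in R$ and $e_1(r_1)\in T_1$, then $e(r)\in T$ by~\eqref{eq:sim}. So the function vanishes on $R$.
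\end{proof}

\subsection{Separating stable tuples}\label{sec:stable}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
Project to a minimal set of coordinates on which $a$ is still outside the projection of $R$, and call this set $[N]$. Then enlarge $R$ to a maximal subuniverse of $\prod_{i\in[N]}D_i$ that omits $a$. It suffices to separate $a$ from this relation. It is subdirect and satisfies conditions (i) and (ii) of Lemma~\ref{lem:local}. If $N\leq4^{|A|}$, we take the indicator function of $a$ over $\F_2$. So assume $N>4^{|A|}$.

For each $i$ fix a chain of steps from $D_i$ down to $\{a_i\}$. Choose a member $C_i$ of each chain so that $\prod_iC_i$ is maximal subject to missing $R$. The tuple $b^i$ shows that $C_i\neq D_i$. Let $B_i$ be the member just above $C_i$. By maximality, for each $i$ there is $r^i\in R$ with $r^i_i\in B_i$ and $r^i_j\in C_j$ for $j\neq i$. Hence Theorem~\ref{thm:zhuk}(c) applies.

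Suppose all the steps $C_i<B_i$ have type BA. Since $N>4^{|A|}$, there are $i\neq j$ with $(C_i,B_i)=(C_j,B_j)$. If $t$ is the binary term operation for this pair, then $t(r^i,r^j)$ lies in $R\cap\prod_\ell C_\ell$, a contradiction. Therefore all the steps have type L.

\begin{claim}\label{cl:rect}
Fix $i$ and view $R$ as a binary relation between $D_i$ and $E=\pr_{[N]\setminus\{i\}}R$. Then $R$ equals its rectangular closure.
\end{claim}
\begin{proof}
Put $C'=E\cap\prod_{j\neq i}C_j$ and $B'=E\cap\prod_{j\neq i}B_j$. The tuple $r^i$ shows that $R$ meets $B_i\times C'$, and any $r^j$ with $j\neq i$ shows that $R$ meets $C_i\times B'$. By Theorem~\ref{thm:zhuk}(b) and (d), $B'$ is stable in $E$ and $C'\leq_{ML}B'$. As $R$ misses $C_i\times C'$, part (e) shows that its rectangular closure misses this set too. The closure is thus a subuniverse that contains $R$ and omits $a$, so it equals $R$.
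\end{proof}

Let $\theta_i$ relate two elements of $D_i$ if they have a common neighbor in $E$. By Claim~\ref{cl:rect}, $\theta_i$ is a congruence, and changing the $i$th entry of a tuple within its $\theta_i$-class does not affect membership in $R$. Hence $R$ is the full preimage of its image in $\prod_iD_i/\theta_i$. This image and the image of $a$ still satisfy (i) and (ii), and they satisfy (iii) by the definition of the $\theta_i$. Apply Lemma~\ref{lem:local} and compose the resulting function with the quotient maps. This does not increase its degree.
\end{proof}

From now on $d\geq 1$ is the constant of Lemma~\ref{lem:separate}.

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
Functions of degree one detect the values that a variable takes in a relation. The bags containing a variable $v$ are connected, so $D_v=\pr_vR_t$ is the same for all of them. Each $R_t$ is a subdirect subuniverse of $\prod_{v\in X_t}D_v$.

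Root $\Tt$ and assign stable values from the top down. At the root, Corollary~\ref{cor:extend} extends the empty tuple to a stable tuple of the root's relation. Suppose a stable tuple $a\in R_t$ has been chosen, and let $e=tt'$ lead to a child $t'$. By assumption, every function of degree at most $d$ over a field $\F_p$ with $p\leq|A|$ that vanishes on $\pr_{X_e}R_{t'}$ also vanishes at $a_{X_e}$. Lemma~\ref{lem:separate} gives $a_{X_e}\in\pr_{X_e}R_{t'}$. By Corollary~\ref{cor:extend} we can extend $a_{X_e}$, one variable at a time, to a stable tuple of $R_{t'}$. The variables of $X_{t'}\setminus X_e$ occur only in the subtree of $t'$, so no conflict arises.
\end{proof}

\section{Turning sketches into tractable instances}\label{sec:compile}

The condition $\varphi_p(x)\in V$ is a system of polynomial equations, and solving such systems is NP-hard in general. In this section we show that the condition is tractable when $V$ is a subalgebra. Fix a prime $p\leq|A|$ and write $\F=\F_p$. Note that $q$ is invertible in $\F$.

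\begin{lemma}\label{lem:compile}
Given a set $X$ and a basis of a subalgebra $V$ of $M(X,p)$, one can construct in time $\poly(|X|)$ cyclic systems $\Psi,\Psi_1,\dots,\Psi_r$ of bounded order with the following properties. Each has $X$ among its variables, with domain $\A$. A tuple $x\in A^X$ extends to a solution of $\Psi$ if and only if $\varphi_p(x)\in V$. It extends to a solution of some $\Psi_j$ if and only if $\varphi_p(x)\notin V$.
\end{lemma}

We would like to split each long linear equation defining $V$ by introducing its partial sums. The obstacle is that $c$ need not act on a partial sum: applying $c$ produces error terms that cancel only in the full sum. We will add variables that absorb these errors one by one.

\subsection{Sparse models}

Given a cyclic $q$-linear operation on $\F^H$, call $K\subseteq H$ \emph{closed} if the $K$-coordinates of its value depend only on the $K$-coordinates of its arguments. Then $\F^K$ is itself a linear algebra. Unions and intersections of closed sets are closed.

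\begin{definition}
Let $P$ be a subalgebra of a product $\prod_{j\in[N]}M_j$ of linear algebras. A \emph{model of $P$ of order $s$} is a linear algebra $\F^H$ together with a subalgebra $W$ such that:
\begin{itemize}
\item each coordinate lies in a closed set of size at most $s$;
\item $W$ is given by linear equations with at most $s$ non-zero coefficients each;
\item there are disjoint closed sets $H_j\subseteq H$ and isomorphisms $\F^{H_j}\cong M_j$ under which $W$ projects onto $P$.
\end{itemize}
A \emph{test of order $s$} is such a model together with a linear form $\tau$ on $\F^H$ with at most $s$ non-zero coefficients, whose value at $w\in W$ depends only on the projection $x\in P$ of $w$. The test \emph{catches} the vectors $x\in P$ for which this value is non-zero.
\end{definition}

\begin{lemma}\label{lem:model}
For every $b$ there are a constant $s$ and a polynomial-time algorithm for the following task. Given linear algebras $M_1,\dots,M_N$ of dimension at most $b$ and a subdirect subalgebra $V$ of their product, construct a model of $V$ and a list of tests, all of order $s$, such that the tests together catch exactly the vectors outside $V$.
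\end{lemma}
\begin{proof}
We use induction on $b$. Factors of dimension zero can be discarded, which also settles the case $b=0$.

An \emph{ideal} of a linear algebra $M$ is a subspace $I$ with $c(I,M,\dots,M)\subseteq I$. By cyclicity the same inclusion holds with $I$ in any position. Choose a minimal non-zero ideal $I_j$ in each $M_j$, and use bars for images modulo these ideals. By induction we have a model $\bar W\subseteq\F^{\bar H}$ of $\bar V\subseteq\prod_j\bar M_j$, and a list of tests for $\bar V$. Let $P\subseteq\prod_jM_j$ be the preimage of $\bar V$.

Extend the coordinates $\bar x_j$ of $\bar M_j$ to coordinates $(\bar x_j,x_j^\circ)$ of $M_j$. Adding the $x_j^\circ$ to $\bar H$, with no new equations, gives a model of $P$. In the same way, the tests for $\bar V$ become tests that catch exactly the vectors outside $P$. It remains to describe $V$ inside $P$.

For $L\subseteq[N]$ regard $I_L=\bigoplus_{j\in L}I_j$ as an ideal of the product. Greedily choose a maximal set $L$ with $V\cap I_L=0$.

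\begin{claim}
$P=V\oplus I_L$.
\end{claim}
\begin{proof}
The space $V+I_L$ is a subalgebra, and $P=V+I_{[N]}$. Let $j\notin L$. By the maximality of $L$, the space $(V+I_L)\cap I_j$ is non-zero. It is an ideal of $M_j$ because $V$ is subdirect. So it equals $I_j$.
\end{proof}

The projection $\rho\colon P\to V$ along the ideal $I_L$ commutes with $c$. For $i\in L$ define the linear map $F_i\colon P\to I_i$ by $F_i(x)=x_i-\rho(x)_i$. Then
\[
V=\{x\in P: F_i(x)=0\text{ for all }i\in L\}.
\]
Call $i\in L$ \emph{abelian} if $c$ vanishes on $M_i$ whenever two of its arguments lie in $I_i$. The equations for the other indices follow from short ones.

\begin{claim}\label{cl:nonab}
Let $i\in L$ be non-abelian and let $x\in P$. If $(x_i,x_j)\in\pr_{i,j}V$ for all $j$, then $F_i(x)=0$.
\end{claim}
\begin{proof}
Let $K_j$ be the ideal of $V$ defined by $v_j\in I_j$ if $j\in L$, and by $v_j=0$ otherwise. Then $\bigcap_jK_j=V\cap I_L=0$. Call an ideal $K$ of $V$ \emph{large} if $\pr_iK\supseteq I_i$. Since $\pr_iK$ is an ideal of $M_i$, this holds as soon as $\pr_iK$ contains a non-zero element of $I_i$.

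Suppose $F_i(x)\neq0$. For each $j$, some $v\in V$ agrees with $x-\rho(x)\in I_L$ in coordinates $i$ and $j$. Then $v\in K_j$ and $v_i=F_i(x)$, so $K_j$ is large.

Now let $K$ and $K'$ be large. Choose arguments in $M_i$, two of them in $I_i$, on which $c$ is non-zero. Lift these two to $K$ and $K'$ respectively, and lift the others to $V$. The value of $c$ on the lifts lies in $K\cap K'$ and shows that $K\cap K'$ is large. Hence $\bigcap_jK_j$ is large, a contradiction.
\end{proof}

\begin{claim}\label{cl:ab}
Let $i\in L$ be abelian. One can add polynomially many coordinates and equations to the model of $P$, so that it remains a model of $P$, its order stays bounded, and in every solution $F_i(x)$ is held by designated coordinates.
\end{claim}
\begin{proof}
For $x^1,\dots,x^q\in\prod_jM_j$ and $\ell\in[q]$, define $\Lambda_\ell\in\End(I_i)$ by
\[
\Lambda_\ell\,\nu=c(\nu,x_i^{\ell+1},\dots,x_i^{\ell+q-1}),
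\]
with superscripts taken modulo $q$. Here $\End(I_i)$ is the space of all linear maps $I_i\to I_i$. Since $i$ is abelian, $\Lambda_\ell$ depends only on the classes $\bar x_i^{\ell'}$ with $\ell'\neq\ell$. Expand $c(\rho(x^1)_i,\dots,\rho(x^q)_i)$ multilinearly, using $\rho(x)_i=x_i-F_i(x)$. The terms with two or more values of $F_i$ vanish, and we get
\begin{equation}\label{eq:primitive}
F_i(c(x^1,\dots,x^q))=\sum_\ell\Lambda_\ell F_i(x^\ell)\qquad\text{for }x^1,\dots,x^q\in P.
\end{equation}

Write $F_i(x)=\sum_j\lambda_j(x_j)$ with linear maps $\lambda_j\colon M_j\to I_i$, and define the errors
\[
\gamma_j(x^1,\dots,x^q)=\lambda_j(c(x_j^1,\dots,x_j^q))-\sum_\ell\Lambda_\ell\lambda_j(x_j^\ell).
\]
Each $\gamma_j$ is cyclic and $q$-linear, and depends only on the $x_j^\ell$ and the $\bar x_i^\ell$. By~\eqref{eq:primitive}, $\sum_j\gamma_j=0$ on $P^q$. Adding an element of $I_j$ to one argument keeps that argument in $P$ and changes no $\gamma_{j'}$ with $j'\neq j$. Hence it does not change $\gamma_j$ either. So on $P^q$ we may evaluate $\gamma_j$ with $x_j^\circ$ set to zero in all arguments.

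After this substitution, $\gamma_j$ is a linear map $\bar\gamma_j\colon(\F^{\bar H})^{\otimes q}\to I_i$. It reads at most $(2b)^q$ coordinates and is invariant under cyclic shifts of the tensor factors. Moreover, $\sum_j\bar\gamma_j$ vanishes on $\bar W^{\otimes q}$.

Denote a point of the model of $P$ by $(w,x^\circ)$, where $w\in\bar W$, and denote its projection to $P$ by $x$. Add coordinates for
\[
z\in(\F^{\bar H})^{\otimes q}\otimes\End(I_i)\qquad\text{and}\qquad y_1,\dots,y_N\in I_i .
\]
Extend the operation to them by
\begin{align*}
c(\cdots)_z&=\sum_\ell\Lambda_\ell z^\ell+\frac1q\sum_\ell(w^\ell\otimes w^{\ell+1}\otimes\dots\otimes w^{\ell+q-1})\otimes\mathrm{id},\\
c(\cdots)_{y_j}&=\sum_\ell\Lambda_\ell y_j^\ell,
\end{align*}
where $\Lambda_\ell$ acts on $\End(I_i)$ by composition on the left. The extended operation is cyclic and $q$-linear. Think of $z$ as a family of matrices indexed by $(u_1,\dots,u_q)\in\bar H^q$. One such matrix, together with $\bar x_i$ and closed sets containing $u_1,\dots,u_q$, forms a closed set of bounded size. So does $y_j$ together with $\bar x_i$.

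Define $\gamma_j[z]\in I_i$, linearly in $z$, by $\gamma_j[\xi\otimes G]=G\,\bar\gamma_j(\xi)$. With $y_0=0$, impose the equations
\begin{equation}\label{eq:gadget}
z\in\bar W^{\otimes q}\otimes\End(I_i),\qquad y_j-y_{j-1}=\lambda_j(x_j)-\gamma_j[z]\quad\text{for }j\in[N].
\end{equation}
The first condition says that $z$ satisfies each equation of $\bar W$ in each tensor position, with all other indices fixed. So there are polynomially many equations, and all are short.

We check that the solution space is closed under $c$. For the first condition this is clear from the formula for $c(\cdots)_z$. For the second, the cyclic invariance of $\bar\gamma_j$ gives
\begin{align*}
\gamma_j[c(\cdots)_z]&=\sum_\ell\Lambda_\ell\gamma_j[z^\ell]+\bar\gamma_j(w^1\otimes\dots\otimes w^q),\quad\text{while}\\
\lambda_j(c(x_j^1,\dots,x_j^q))&=\sum_\ell\Lambda_\ell\lambda_j(x_j^\ell)+\bar\gamma_j(w^1\otimes\dots\otimes w^q).
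\end{align*}
The errors cancel. So $\lambda_j(x_j)-\gamma_j[z]$ transforms by the same rule as $y_j-y_{j-1}$.

Every point $(w,x^\circ)$ extends to a solution of~\eqref{eq:gadget} with $z=0$, so we still have a model of $P$. In every solution $\sum_j\gamma_j[z]=0$, and therefore $y_N=\sum_j\lambda_j(x_j)=F_i(x)$.
\end{proof}

Perform the construction of Claim~\ref{cl:ab} for all abelian $i\in L$, each time starting from $\bar H$ and $\bar W$ and using fresh coordinates. On the resulting model of $P$ consider the following short linear forms:
\begin{itemize}
\item the coordinates that hold $F_i(x)$, for each abelian $i$;
\item a basis of the forms on $M_i\times M_j$ that vanish on $\pr_{i,j}V$, for all $i\neq j$.
\end{itemize}
By Claim~\ref{cl:nonab}, they all vanish exactly at the points lying over $V$, and these points form a subalgebra. Adding the forms as equations gives a model of $V$. Taken one at a time, the forms give tests that catch exactly $P\setminus V$.

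Each of the $b$ levels of the recursion increases the size polynomially and keeps the order bounded. Minimal ideals are found by brute force, and all other computations are linear algebra over $\F$.
\end{proof}

\subsection{From models to cyclic systems}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
Let $M'_S$ be the projection of $V$ to $M_S$. Apply Lemma~\ref{lem:model} to $V\subseteq\prod_SM'_S$ with $b=|A|^d$.

A model $W\subseteq\F^H$ of a subalgebra $P$ gives a cyclic system as follows. Take the closed sets that carry the factors $M'_S$. Take also a bounded closed set around each coordinate and around the support of each equation. For each of these sets $K$ introduce a variable with domain $\F^K$, constrained to $\pr_KW$. Require any two such variables to agree on their common coordinates. All these constraints are subuniverses, and their solutions correspond to the points of $W$. Finally add the variables $X$, and join $x_S$ to the variable for $M'_S$ by the subuniverse $\{(u,[u]):u\in A^S,\ [u]\in M'_S\}$. Now $x$ extends to a solution if and only if $\varphi_p(x)\in P$. The model of $V$ gives $\Psi$.

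The systems $\Psi_j$ are of two kinds. First, for each $S$ and each $u\in A^S$ with $[u]\notin M'_S$, take the system that only requires $x_S=u$.

Second, consider a test with form $\tau$. Build the system of its model, including a variable for a bounded closed set $K$ that contains the support of $\tau$. We want to fix this variable, but a singleton need not be a subuniverse. Let $\Delta(w)=c(w,\dots,w)$, and choose a constant $\omega\geq1$ such that $\Delta^{2\omega}=\Delta^\omega$ on all domains. Replace $c$ on each domain by the cyclic term operation $\Delta^{\omega-1}\circ c$. This keeps all constraints subuniverses, leaves $\A$ unchanged, and makes $\{v\}$ a subuniverse whenever $\Delta^\omega(v)=v$. For each such $v\in\F^K$ with $\tau(v)\neq0$, take the system in which the variable for $K$ is fixed to $v$.

If $x$ extends to a solution of one of these systems, then the test catches $\varphi_p(x)$. Conversely, suppose the test catches $\varphi_p(x)$, and let $w\in W$ lie over $\varphi_p(x)$. Since $\Delta$ fixes $\varphi_p(x)$, the point $\Delta^\omega(w)\in W$ also lies over $\varphi_p(x)$. So $\tau$ is non-zero at this point, and the point solves one of our systems. Thus the two kinds together describe exactly the tuples $x$ with $\varphi_p(x)\notin V$.
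\end{proof}

\section{Solving instances of low treewidth}\label{sec:algo}

We now combine the two previous sections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By duplicating bags, in time $\Oh(kn)$ we make $\Tt$ a rooted tree of maximum degree $3$ with $\Oh(n)$ nodes. Remove repeated constraints by radix sort. For each variable find the topmost node whose bag contains it. Assign each constraint to the deepest of these nodes over its variables; that bag contains all its variables. This takes time $\Oh(kn+m)$, and each node receives $\poly(k)$ constraints.

For each edge $e$ of $\Tt$ and each prime $p\leq|A|$ we maintain a subalgebra $V_{e,p}$ of $M(X_e,p)$, initially the whole space. Let $R_t$ be the set of all $x\in A^{X_t}$ that satisfy the constraints assigned to $t$ and have $\varphi_p(x_{X_e})\in V_{e,p}$ for all $p$ and all edges $e$ incident to $t$. The set $R_t$ is a subuniverse of $\A^{X_t}$. It is never stored explicitly.

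\begin{claim}\label{cl:bag}
In time $\poly(k)$ one can decide whether a given partial assignment extends to a tuple of $R_t$. In the same time one can compute $\sk_p(\pr_{X_e}R_t)$ for an incident edge $e$.
\end{claim}
\begin{proof}
Take the constraints assigned to $t$ together with the systems $\Psi$ of Lemma~\ref{lem:compile} for the incident spaces, using disjoint auxiliary variables. This is a cyclic system $\Theta$ of bounded order and size $\poly(k)$ whose solutions project onto $R_t$. The first statement follows from Lemma~\ref{lem:system}.

For the second, we grow a subalgebra $V'\subseteq\sk_p(\pr_{X_e}R_t)$, starting from $0$. Construct the systems $\Psi_j$ for $V'$, and test each of them together with $\Theta$. If none of these combined systems is satisfiable, then $V'$ is the required sketch. Otherwise, by fixing the variables of $X_t$ one at a time, we find $x\in R_t$ with $\varphi_p(x_{X_e})\notin V'$. Add this vector to $V'$. Then restore closure under $c$ by repeatedly adding the values of $c$ on $q$-tuples of basis vectors. The space stays inside the sketch and its dimension grows, so there are $\poly(k)$ rounds.
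\end{proof}

The algorithm keeps a queue that initially contains all nodes. While the queue is non-empty, it removes a node $t$ and processes it as follows.
\begin{enumerate}
\item If $R_t=\emptyset$, it reports that there is no solution and stops.
\item It replaces $V_{e,p}$ by $\sk_p(\pr_{X_e}R_t)$ for all incident edges $e$ and all $p$.
\item For each edge $e=tt'$ on which some space changed, it puts $t'$ into the queue.
\end{enumerate}
Step 2 can only shrink the spaces, and it leaves $R_t$ unchanged. Each space has dimension $\poly(k)$, so there are $\poly(k)\cdot n$ insertions into the queue in total. By Claim~\ref{cl:bag}, the loop takes time $\poly(k)\cdot n$.

Let $x$ be a solution of the instance with values in $A$. Initially $x_{X_t}\in R_t$ for all $t$. Step 2 preserves this, because the new space $V_{e,p}$ contains $\varphi_p(x_{X_e})$. So a negative answer is always correct.

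Suppose the queue becomes empty. Then no space incident to a node has changed since that node was last processed. Hence all the $R_t$ are non-empty, and for every edge $e=tt'$ and every $p$ we have
\[
\sk_p(\pr_{X_e}R_t)=V_{e,p}=\sk_p(\pr_{X_e}R_{t'}).
\]
By Theorem~\ref{thm:glue}, the instance has a solution. To find one, follow the proof of that theorem. The sets $D_v$ are computed by Claim~\ref{cl:bag}, and the stable elements of the subuniverses of $\A$ form a fixed finite table. For each new variable, try its stable values until Claim~\ref{cl:bag} confirms that the partial assignment extends within the current bag. This takes time $\poly(k)$ per node.
\end{proof}

\paragraph*{Listing feasible values.} The lower bound is a variant of the reduction that J\"arvisalo and Korhonen~\cite{JK} used for failed literals.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $P$ and $Q$ be sets of $N$ non-zero vectors in $\{0,1\}^h$, where $h=\lceil\log^2N\rceil$. Under SETH, no algorithm decides in time $\Oh(N^{2-\varepsilon/2})$ whether some $u\in P$ and $v\in Q$ have disjoint supports~\cite{Williams}.

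Introduce variables $z_1,\dots,z_h$. For $u\in P$ add a variable $x_u$ and the clauses $x_u\to z_j$ for all $j$ with $u_j=0$. For $v\in Q$ add the clause $\bigvee_{j:v_j=1}\neg z_j$, split into Horn clauses of size at most $3$ along a path of fresh variables. There are $\Oh(hN)$ variables and clauses. Deleting the $z_j$ from the primal graph leaves disjoint paths, which gives a decomposition of width at most $h+1$. Setting $x_u$ to true forces exactly the $z_j$ outside the support of $u$. So $x_u$ is true in some solution if and only if the support of $u$ meets that of every $v\in Q$. An algorithm as in the statement would therefore refute SETH.
\end{proof}

\section{Conclusions}\label{sec:concl}

For CSPs over a fixed finite language, tractability already implies an algorithm that is polynomial in the width of a given tree decomposition and linear in the size of the instance. The algorithm does not represent the partial solutions exactly. It keeps a relaxation that is exact on stable tuples, and these suffice to assemble a solution.

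Our exponent $c_\Gamma$ is very large. It absorbs the degree $d$, the recursion of Lemma~\ref{lem:model}, and the exponent of the algorithm behind Theorem~\ref{thm:dichotomy}.

\smallskip
\noindent\textbf{Q1.} Can every tractable $\CSP(\Gamma)$ be solved in time $f(\Gamma)\cdot k^{c}\cdot(n+m)$ for an absolute constant $c$, given a decomposition of width $k$?
\smallskip

We have not treated optimization. The algorithm of Kolmogorov, Krokhin and Rol\'inek~\cite{KKR} for general-valued CSPs begins by listing all feasible values, which Proposition~\ref{prop:lower} rules out in our setting. The weaker consistency reached in Section~\ref{sec:algo} may be an adequate replacement.

\smallskip
\noindent\textbf{Q2.} Can every tractable general-valued CSP over a fixed finite language be solved in time $\poly(k)\cdot(n+m)\log^{\Oh(1)}n$ on instances of treewidth $k$?

\end{document}
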